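# Keeping Projective DNF projective during revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

An efficient revision algorithm whose hypotheses are projective DNFs of polynomial size must use projections of size nearly linear in the revision distance. This holds even when the initial and target formulas have projections of size one and all revisions are deletions, and in that case linear size also suffices.

## 1 Introduction

A learning algorithm can be asked for two different things. It can be asked to predict the labels of new instances, or it can be asked to say what it has learned, in a prescribed language. The second task can be much harder than the first [1, 5, 6]. The difference matters especially in theory revision, where an expert supplies a roughly correct formula and presumably wants a corrected formula of the same kind in return. This paper asks whether that wish can be granted for projective DNFs. We describe in turn the formulas, their revision, and the form of the result.

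Projective DNFs were introduced by Valiant [11]. Each term of such a formula has a short distinguished part, its *projection*, and whenever the projection is true, that term alone determines the value of the formula. The terms thus behave like local experts that agree wherever their territories overlap. If the projections have $k$ literals, the formula is called a $k$-PDNF. Valiant showed that these formulas can be learned attribute efficiently by a two-level network of copies of Littlestone's Winnow [4].

In revision, the learner starts from a formula that is at most $e$ edit operations away from the target. The number of its mistakes should be polynomial in $e$ and in the logarithm of the number $n$ of variables. Sloan, Szörényi and Turán [9] gave such an algorithm for $k$-PDNF, and Sloan and Szörényi [8] gave one that tolerates false labels.

Both algorithms take a projective DNF and turn it into a network of threshold gates. It is pointed out in [8] that the output of a revision need not be syntactically close to the target, and that this is an obstacle to applying revision repeatedly. We ask for much less than closeness. *Can the hypotheses be kept projective at all, if their projections may be larger than those of the target?* Call the size of the largest projection the *width*. Every DNF is projective if whole terms are used as projections, so the question is how much width is needed.

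If literals may be added, an easy argument shows that the width must be nearly $n$. The real question concerns revision by deletions, a standard model in this area [3]. We prove the following, with all lower bounds holding for a single initial formula, the 1-PDNF that says "exactly one variable is true."

- Width $e+k$ suffices, with at most $(F+1)(e^2+e+1)$ mistakes in the presence of $F$ false labels. For $k=1$ the hypotheses have no more terms than the initial formula.
- Any fixed width forces $2^{\Omega(\sqrt e)}$ mistakes. Moreover, it is NP-hard to fit a noise-free sample with a projective DNF of width $\gamma\log n$, for some constant $\gamma>0$.
- Our main result is that efficient revision with hypotheses of polynomial size requires width $\Omega(e/\log^6 e)$. For $k=1$ the necessary width is therefore $e$, up to a polylogarithmic factor. For learning from scratch the corresponding bound is $\Omega(n/\log^3 n)$, which is optimal up to such a factor for every fixed $k$.

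The lower bounds on mistakes need no noise and no complexity assumption.

The closest earlier result is the polynomial bound on the exclusion dimension of $k$-PDNF in [9]. It implies that, with unlimited computation, polynomially many membership queries and equivalence queries with $k$-PDNF hypotheses suffice. Our results show that the membership queries cannot be dropped, even for $k=1$ and hypotheses of nearly maximal width. For threshold functions, the need for both kinds of queries in revision was shown in [10].

Section 2 contains definitions and some simple observations. Section 3 gives the algorithm and the lower bounds, and Section 4 discusses what remains open.

## 2 Preliminaries

Instances are written in bold face. We identify an instance with the set of variables that it sets to 1, and a conjunction with the set of its literals. We write $[q]=\{1,\dots,q\}$, and $\log$ has base 2.

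A *projective DNF* is a formula $h=\rho_1c_1\vee\dots\vee\rho_sc_s$, where the *projections* $\rho_i$ and the *subterms* $c_i$ are conjunctions, such that $\rho_ih\equiv\rho_ic_i$ for every $i$. Its *size* is $s$ and its *width* is $\max_i|\rho_i|$. It is a $k$-PDNF if every projection has exactly $k$ literals. By negation, all our results also hold for the projective CNFs of [8].

Contradictory terms of a hypothesis can be dropped, and we assume that this has been done. We often write a term as a pair $(\rho,\tau)$, where $\tau=\rho c$ is the whole conjunction, so that $\rho\subseteq\tau$. Projectivity then says that

$$
h(\mathbf x)=1\ \text{ and }\ \rho(\mathbf x)=1\quad\Longrightarrow\quad\tau(\mathbf x)=1. \tag{1}
$$

Two terms are *compatible* if no variable occurs in them with opposite signs.

**Lemma 1** *If $(\rho,\tau)$ and $(\rho',\tau')$ are compatible terms of a projective DNF, then $\tau\subseteq\rho\cup\tau'$.*

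**Proof:** Suppose some literal of $\tau$ belongs to neither $\rho$ nor $\tau'$. Then its variable occurs in neither. Take an instance satisfying $\tau$ and $\tau'$, and flip that variable. The result satisfies $\tau'$ and $\rho$ but not $\tau$, contrary to (1). □

We work in the mistake bounded model [4]. In each trial the learner receives an instance, predicts its classification, and is then given a label. A label is *false* if it differs from the value of the target, and the learner makes a *mistake* if its prediction differs from the label. A deterministic learner has *width $K$ and size $s$* if before each trial it holds a projective DNF of width at most $K$ and size at most $s$, and predicts with that formula. We assume $K\ge1$ and $s\ge2$. If no size is mentioned, it is unrestricted.

The edit operations of [8, 9] are deleting a term, adding a projection, and adding or deleting a literal of a subterm. Each has unit cost. A target is *within $e$ deletions* of the $k$-PDNF $\varphi_0$ if it is a $k$-PDNF obtained from $\varphi_0$ by at most $e$ deletions of terms and of subterm literals.

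Our lower bounds on mistakes use Angluin's method of approximate fingerprints [1], in the following form.

**Lemma 2** *Let $\varphi$ be a random target. Suppose that for every hypothesis $h$ available to a learner there is an instance $\mathbf x$ with $\Pr[\varphi(\mathbf x)=h(\mathbf x)]\le\delta$. Then for every integer $M<1/\delta$, the learner can be forced to make $M$ mistakes, with no false labels, on some target in the support of $\varphi$.*

**Proof:** For $M$ trials, present such an instance for the current hypothesis $h$, with the label $1-h(\mathbf x)$. The probability that $\varphi$ disagrees with at least one of these labels is at most $M\delta<1$. □

This already disposes of additions.

**Proposition 3** *A learner of width $K$ can be forced to make at least $(n-1)/K-1$ mistakes when revising a 1-PDNF to which one literal has been added.*

**Proof:** Let the initial formula be the projection $y$ with an empty subterm, and let the target be $yx_i$ for a uniformly random $i\in[n-1]$. We verify Lemma 2 with $\delta=K/(n-1)$. If $h$ rejects the all-ones instance, use that instance. Otherwise let $(\rho,\tau)$ be a term of $h$ that it satisfies. If some $x_j$ lies in $\tau\setminus\rho$, then the instance whose only zero is $x_j$ is rejected by $h$, by (1), and by just one target. If there is no such $x_j$, then the instance consisting of $y$ and the variables of $\rho$ is accepted by $h$ and by at most $K$ targets. □

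In the remaining lower bounds the initial formula is the 1-PDNF

$$
E_n=\bigvee_{i=1}^n\Big(x_i\wedge\bigwedge_{j\ne i}\bar x_j\Big),
$$

whose projections are the $x_i$. For pairwise disjoint sets $G_0,\dots,G_H$ of variables with union $G$, let

$$
\mathrm{One}(G_0,\dots,G_H)=\bigvee_{a=0}^H\ \bigvee_{v\in G_a}\Big(v\wedge\bigwedge_{w\in G\setminus G_a}\bar w\Big).
$$

This formula accepts an instance if and only if the instance meets exactly one of the sets. It is a 1-PDNF with the variables $v$ as projections. If the sets are taken from $N$ variables, it is within

$$
N(|G|+1) \tag{2}
$$

deletions of $E_N$.

A lower bound proved with these targets for $E_N$ also holds for $E_n$ with $n\ge N$. One leaves the terms and literals of the extra variables unedited, and sets those variables to 0 in every trial. It also extends to every fixed $k$, by adding $k-1$ new variables to all projections and setting them to 1. In both cases we use the fact that substituting constants into a projective DNF preserves projectivity and increases neither width nor size.

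## 3 Algorithm and lower bounds

Section 3.1 shows that one extra literal per edit in each projection is enough. Section 3.2 treats small width, where the reason for the difficulty is easiest to see. Section 3.3 proves the main result.

### 3.1 Revising with growing projections—Algorithm RevList

Algorithm RevList (displayed as Algorithm 1) receives a $k$-PDNF $\varphi_0=\rho_1c_1\vee\dots\vee\rho_\ell c_\ell$ and a bound $e$. It keeps a current subterm $c_i'\subseteq c_i$ for each live term. Terms that have lost literals may disagree with other terms. They are therefore placed on a list $\Lambda$ and consulted first, in order. A discarded term is no longer live and is removed from $\Lambda$.

---

**Algorithm 1** The procedure RevList$(\varphi_0,e)$

To *start a phase*, make all terms live, set $c_i':=c_i$ for all $i$, and empty $\Lambda$. Start a phase, and then do the following in each trial, with instance $\mathbf x$ and label $y$.

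1. Let $i$ be the first live term with $\rho_i(\mathbf x)=1$, where the terms of $\Lambda$ precede all others. Predict $c_i'(\mathbf x)$, or 0 if there is no such $i$.
2. If the prediction differs from $y$, then:
   - if there is no such $i$, start a new phase;
   - otherwise, if $y=0$, discard term $i$;
   - otherwise, delete from $c_i'$ the literals falsified by $\mathbf x$, append $i$ to $\Lambda$ if it is not there, and discard term $i$ if $|c_i\setminus c_i'|>e$.
3. If more than $e$ terms have been changed or discarded in this phase, start a new phase.

---

**Theorem 4** *Suppose that the target is within $e$ deletions of $\varphi_0$ and that at most $F$ labels are false. Then RevList makes at most $(F+1)(e^2+e+1)$ mistakes and uses polynomial time per trial. Each of its hypotheses is equivalent to a projective DNF of width at most $e+k$ and size at most $k^e\ell$. In particular, for $k=1$ the size is at most $\ell$.*

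**Proof:** Charge each mistake to the term $i$ of Step 1, if there is one. Within a phase, a term is charged at most $e+1$ times, and all mistakes except possibly the last are charged to at most $e$ terms. So a phase contains at most $e(e+1)+1$ mistakes.

We claim that a phase without false labels never ends. Call a term *retained* if the target keeps it, and let $c_i^*\subseteq c_i$ be its subterm there. The following invariant holds throughout such a phase: every retained term is live and has $c_i^*\subseteq c_i'$.

Indeed, suppose a mistake is charged to a retained term $i$. By projectivity of the target, $y=c_i^*(\mathbf x)$. Since $c_i^*\subseteq c_i'$, the mistake must have $y=1$. Hence only literals outside $c_i^*$ are deleted. There are at most $e$ of those, so the term stays live.

This also shows that every term that is charged has been edited or deleted in the target, so Step 3 never ends the phase. Step 2 does not end it either, because every positive instance satisfies a retained projection. The claim follows, and there are at most $F+1$ phases.

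It remains to write the hypothesis as a projective DNF. At prediction time, $|\Lambda|\le e$. For each live term $i$, choose in all possible ways one literal from each projection that precedes $i$ and is on $\Lambda$. For each choice, form a projection from $\rho_i$ and the negations of the chosen literals, and give it the subterm $c_i'$. These terms cover every accepted instance.

On each of the new projections the hypothesis equals $c_i'$. For $i\in\Lambda$ this is immediate. For $i\notin\Lambda$, the prediction is made by some unchanged term $j$ with $\rho_j(\mathbf x)=1$, and $c_j(\mathbf x)=\varphi_0(\mathbf x)=c_i(\mathbf x)$ by projectivity of $\varphi_0$. The bounds on width, size and time are clear. □

### 3.2 Small projections

**Theorem 5**

(a) *Let $H\ge1$ and $n\ge 8HK(K+1)$. A learner of width $K$ can be forced to make $2^H-1$ mistakes on a target within $O(H^2K^3)$ deletions of $E_n$.*

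(b) *There is a constant $\gamma>0$ for which the following problem has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$: given a sample consistent with a 1-PDNF obtained from $E_n$ by deletions, find a consistent projective DNF of width at most $\gamma\log n$.*

For fixed $K$, part (a) gives $2^{\Omega(\sqrt e)}$ mistakes for revision when $n\ge e$, and $2^{\Omega(n)}$ mistakes for learning from scratch. By the standard argument of Pitt and Valiant [6], the reduction for part (b) also rules out polynomial-time PAC learning with such hypotheses, unless $\mathrm{RP}=\mathrm{NP}$.

Both parts rest on one construction. For a parameter $q$, take *data variables* $u_{r,i}$ and *control variables* $z_{r,j,i}$, where $r\in[H]$, $j\in[2K+1]$ and $i\in[q]$. We call $r$ the *row* of the variable. For $c\in[q]^H$ let

$$
\varphi_c=\mathrm{One}\big(R_c,\{u_{1,c_1}\},\dots,\{u_{H,c_H}\}\big),\qquad R_c=\{z_{r,j,c_r}: r\in[H],\ j\in[2K+1]\}.
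$$

Call $\mathbf p_{r,j}=\{z_{r,j,i}:i\in[q]\}$ a *block*. Let $\mathcal P$ consist of all instances of the forms

$$
\mathbf p_{r,j},\qquad \mathbf p_{r,j}\cup\{z\}\ \ (z\text{ a control variable}),\qquad (\mathbf p_{r,j}\setminus\{z_{r,j,i}\})\cup\{u_{r,i}\}.
$$

Every $\varphi_c$ accepts all of $\mathcal P$. Instances of the first two forms meet only $R_c$. An instance of the third form meets only $\{u_{r,c_r}\}$ if $i=c_r$, and only $R_c$ otherwise.

For a term $T$, let $P(T)$ and $X(T)$ be the sets of control variables that occur in it unnegated and negated, respectively. Say that $T$ *excludes* $T'$ if $X(T)\cap P(T')\ne\emptyset$. Two terms without unnegated data variables are compatible if and only if neither excludes the other.

**Lemma 6** *Let $h$ be a projective DNF of width at most $K$ that accepts all of $\mathcal P$. Then some term of $h$ is satisfied by a block and contains at most $2K$ data literals from each row.*

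**Proof:** Choose a term $T_{r,j}=(\rho_{r,j},\tau_{r,j})$ satisfied by $\mathbf p_{r,j}$. All its data literals are negative, and $P(T_{r,j})\subseteq\mathbf p_{r,j}$.

Apply (1) to the instances of the second form. It shows that every negated control variable of $\tau_{r,j}$ occurs in $\rho_{r,j}$, so $|X(T_{r,j})|\le K$. Now apply (1) to the instances of the third form. It shows that $\bar u_{r,i}\in\tau_{r,j}$ only if $z_{r,j,i}$ or $u_{r,i}$ occurs in $\rho_{r,j}$. Hence $\tau_{r,j}$ has at most $K$ data literals from its own row $r$.

The blocks are disjoint, so each $T_{r,j}$ excludes $T_{r',j'}$ for at most $K$ pairs $(r',j')$. By averaging, one of these terms, say $(\rho,\tau)$, is also excluded by $T_{r',j'}$ for at most $K$ pairs. Each row has $2K+1$ blocks, so for every $r$ there is a $j$ such that $T_{r,j}$ is compatible with $(\rho,\tau)$. Lemma 1 gives $\tau\subseteq\rho\cup\tau_{r,j}$, and so $\tau$ has at most $2K$ data literals from row $r$. □

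**Proof of Theorem 5:** (a) Put $q=4K$, so that there are $N=8HK(K+1)$ variables. By (2), each $\varphi_c$ is within $O(H^2K^3)$ deletions of $E_N$. Choose $c$ uniformly. We verify Lemma 2 with $\delta=2^{-H}$.

If $h$ rejects an instance of $\mathcal P$, use that instance. Otherwise take the term $(\rho,\tau)$ and the block $\mathbf p$ from Lemma 6, and let

$$
\mathbf x=\mathbf p\cup\{u_{r,i}:\bar u_{r,i}\notin\tau\}.
$$

Then $h(\mathbf x)=1$. Since $\mathbf x$ meets $R_c$, the target accepts it only if $\bar u_{r,c_r}\in\tau$ for every $r$. This has probability at most $(2K/q)^H=2^{-H}$.

(b) A hitting set instance is a family $\mathcal S$ of nonempty subsets of $[q]$. Put $L=q+|\mathcal S|$. By the result of Raz and Safra on set cover [7], there is a constant $\beta>0$ such that approximating the minimum hitting set within a factor $\beta\log L$ is NP-hard. We may assume that $L$ is large. Put $K=\lfloor(\beta/2)\log L\rfloor$ and $\gamma=\beta/7$.

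For each $H\in[q]$, form a sample with the positive examples $\mathcal P$ and the negative examples

$$
\mathbf p\cup\{u_{r,i}:r\in[H],\ i\in S\}\qquad(\mathbf p\text{ a block},\ S\in\mathcal S).
$$

It has polynomial size and $n=Hq(2K+2)\le L^3$ variables, so $\gamma\log n\le K$.

Suppose $H$ is the size of a minimum hitting set, and let $c$ list its elements. Then $\varphi_c$ is consistent with the sample, because each negative example meets both $R_c$ and some $\{u_{r,c_r}\}$. An algorithm for the stated problem thus returns a consistent projective DNF of width at most $K$. For the term $(\rho,\tau)$ given by Lemma 6, the set

$$
\{i:\bar u_{r,i}\in\tau\text{ for some }r\}
$$

has at most $2KH$ elements. It meets every $S\in\mathcal S$, since otherwise $\tau$ would accept a negative example.

Now run the algorithm for every $H$, up to its time bound. Form this set for every term returned, and output the smallest one that is a hitting set. This approximates the optimum within $2K\le\beta\log L$. □

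### 3.3 Projections of nearly linear size

The preceding construction needs more than $K$ disjoint blocks, each with more than $K$ variables. It therefore says nothing about widths above $\sqrt e$. Our main theorem goes almost all the way to the width used by RevList.

**Theorem 7** *Let $n\ge e\ge2$ and $M\ge2$. Suppose that a learner of width $K$ and size $s$ makes at most $M$ mistakes on every target within $e$ deletions of $E_n$, when no label is false. Then*

$$
K=\Omega\!\left(\frac{e}{\log s\,\log^3M\,\log^2e}\right).
$$

We first construct the random target and prove a lemma about it. We then draw a corollary for learning from scratch, and finally return to the theorem.

The idea is to replace the disjoint blocks by a large family of overlapping ones, so that every small set of variables is avoided by some block. In exchange, a block will be accepted by almost all targets rather than by all of them.

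Let $H\ge1$, and let $q=2^\lambda$ be the least power of two with

$$
q\ge16K\lceil8\ln s\rceil. \tag{3}
$$

For $d=0,\dots,\lambda$, partition $[q]$ into consecutive intervals of length $2^d$, the *dyadic intervals of level $d$*. Take data variables $u_{r,i}$ and control variables $z_{r,d,i}$, for $r\in[H]$, $0\le d\le\lambda$ and $i\in[q]$. Their number is $N=Hq(\lambda+2)$.

The random target is

$$
\varphi=\mathrm{One}\big(R,\{u_{1,c_1}\},\dots,\{u_{H,c_H}\}\big).
$$

Here $c_1,\dots,c_H$ are independent and uniform in $[q]$. To form $R$, consider each row $r$ and each level $d$. Draw $H$ indices $i$, independently and uniformly, from the dyadic interval of level $d$ that contains $c_r$, and put the variables $z_{r,d,i}$ into $R$. In particular, $z_{r,0,c_r}$ is the only variable of row $r$ and level 0 in $R$. The target has at most $H^2(\lambda+2)$ terms, so by (2) it is within

$$
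e_0=2H^3q(\lambda+2)^2 \tag{4}
$$

deletions of $E_N$.

**Lemma 8** *For every projective DNF $h$ of width at most $K$ and size at most $s$, there is an instance $\mathbf x$ with $\Pr[\varphi(\mathbf x)=h(\mathbf x)]\le2^{1-H}$.*

**Proof:** Call an instance *likely* if $\varphi$ rejects it with probability at most $2^{-H}$. We may assume that $h$ accepts every likely instance, since otherwise we are done.

*The blocks.* Let $Y\subseteq[q]$ have at most $q/16$ elements. Let $\mathcal I(Y)$ be the family of maximal dyadic intervals $I$ with $|I\cap Y|>|I|/4$. These intervals are disjoint, they cover $Y$, and their total length is at most $4|Y|\le q/4$. None of them is $[q]$. So each $I\in\mathcal I(Y)$ lies in a dyadic interval of twice its length in which $Y$ has density at most $1/4$, and therefore

$$
|I\cap Y|\le|I|/2. \tag{5}
$$

Call $i$ *free* if it lies in no interval of $\mathcal I(Y)$. Writing $d(I)$ for the level of $I$, define the block

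$$
\mathbf p(r,Y)=\{z_{r,0,i}:i\text{ free}\}\ \cup\ \{z_{r,d(I),i}:I\in\mathcal I(Y),\ i\in I\setminus Y\}.
$$

No variable of this block has its last index in $Y$. We claim that

$$
\Pr[R\cap\mathbf p(r,Y)=\emptyset\mid c_r]\le2^{-H}\quad\text{for every value of }c_r. \tag{6}
$$

If $c_r$ is free, both sets contain $z_{r,0,c_r}$. If $c_r\in I\in\mathcal I(Y)$, then by (5) each of the $H$ draws for row $r$ and level $d(I)$ lands in the block with probability at least $1/2$. This proves (6).

It follows that the instances

$$
\mathbf p(r,Y),\qquad \mathbf p(r,Y)\cup\{z\}\quad(z\text{ a control variable}) \tag{7}
$$

are likely. So are the instances

$$
(\mathbf p(r,Y)\setminus\{z_{r,0,i}\})\cup\{u_{r,i}\}\quad(i\text{ free}). \tag{8}
$$

To see this, suppose first that $c_r\ne i$. Then neither $z_{r,0,i}$ nor $u_{r,i}$ occurs in $\varphi$, and (6) applies. Now suppose that $c_r=i$. Every $I\in\mathcal I(Y)$ misses $i$, so it is disjoint from the interval of level $d(I)$ that contains $i$. Hence $R$ meets $\mathbf p(r,Y)$ only in $z_{r,0,i}$. The instance (8) then meets $\{u_{r,c_r}\}$ and none of the other sets, and is accepted.

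*The terms that accept blocks.* Let $\mathcal T_r$ be the set of terms of $h$ that are satisfied by some block $\mathbf p(r,Y)$. We use $P(T)$, $X(T)$ and "excludes" as in Section 3.2. Let $T=(\rho,\tau)$ be satisfied by $\mathbf p(r,Y)$. All its data literals are negative. Applying (1) to the instances (7) gives

$$
|X(T)|\le K. \tag{9}
$$

Applying (1) to the instances (8) shows that, for free $i$, the literal $\bar u_{r,i}$ is in $\tau$ only if $z_{r,0,i}$ or $u_{r,i}$ occurs in $\rho$. Consequently,

$$
|\{i:\bar u_{r,i}\in\tau\}|\le q/4+K. \tag{10}
$$

Say that a set $X$ of control variables *hits* $T$ if it meets $P(T)$. No set $X$ of at most $q/16$ control variables hits all of $\mathcal T_r$. Indeed, let $Y$ be the set of last indices of the variables in $X$. The block $\mathbf p(r,Y)$ is disjoint from $X$ and is accepted by $h$, and a term that accepts it is not hit.

We deduce that there is a nonempty family $\mathcal U_r\subseteq\mathcal T_r$ such that

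$$
\text{every set of at most }K\text{ control variables hits at most }|\mathcal U_r|/8\text{ terms of }\mathcal U_r. \tag{11}
$$

Start with $\mathcal T_r$. As long as some set of at most $K$ control variables hits more than one eighth of the remaining terms, remove the terms that it hits. Each step leaves less than $7/8$ of the terms, so there are at most $\lceil8\ln s\rceil$ steps. By (3), the sets used contain at most $q/16$ variables in all. Thus some term remains, and we take $\mathcal U_r$ to be the family of remaining terms.

*One term that is compatible with many rows.* Choose $T_r=(\rho_r,\tau_r)\in\mathcal U_r$ uniformly and independently for $r\in[H]$. Let $r\ne1$. By (9) and (11), $T_1$ excludes $T_r$ with probability at most $1/8$, and $T_r$ excludes $T_1$ with probability at most $1/8$. So the two terms are compatible with probability at least $3/4$. As $T_1$ is compatible with itself, we can fix a choice in which $T_1$ is compatible with $T_r$ for at least $3H/4$ rows $r$. For each of these rows, Lemma 1, (10) and (3) give

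$$
|\{i:\bar u_{r,i}\in\tau_1\}|\le q/4+2K\le3q/8.
$$

Let $\mathbf p$ be a block that satisfies $T_1$, and put

$$
\mathbf x=\mathbf p\cup\{u_{r,i}:\bar u_{r,i}\notin\tau_1\}.
$$

Then $h(\mathbf x)=1$. The target can accept $\mathbf x$ only if $R$ misses $\mathbf p$, or if $\bar u_{r,c_r}\in\tau_1$ for every $r$. By (6) and the independence of the $c_r$,

$$
\Pr[\varphi(\mathbf x)=1]\le2^{-H}+(3/8)^{3H/4}\le2^{1-H},
$$

where the last step uses $(3/8)^3<2^{-4}$. □

**Corollary 9** *Fix $k\ge1$. A learner of polynomial size that learns all $k$-PDNFs on $n$ variables with polynomially many mistakes has width $\Omega(n/\log^3n)$.*

**Proof:** By the remark at the end of Section 2 we may take $k=1$, and we may assume $K\le n$. Choose $H=O(\log n)$ so that $2^{H-1}-1$ exceeds the mistake bound. By Lemmas 2 and 8, the construction cannot fit into $n$ variables. Thus $n<Hq(\lambda+2)$, where $q=O(K\log n)$ and $\lambda=O(\log n)$. □

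Width $n$ does suffice, because it allows arbitrary DNF hypotheses. Start with one term for each conjunction of $k$ literals, with all $2n$ literals in its subterm. After a mistake on a positive instance, delete the falsified literals from every subterm whose projection is true. After a mistake on a negative instance, discard the terms that are true. By projectivity, a term with a projection of the target is never discarded and never loses a literal of its target subterm. Each mistake removes a literal or a term, so there are $O(n^{k+1})$ mistakes. The difficulty in Corollary 9 therefore comes entirely from projectivity, and not from the DNF format.

**Proof of Theorem 7:** Put $H=\lceil\log(M+2)\rceil+1$, so that $M+1<2^{H-1}$. Suppose that $e\ge e_0$, with $e_0$ as in (4). Then $n\ge e\ge N$, and Lemmas 2 and 8 force $M+1$ mistakes on a target within $e$ deletions of $E_n$. This contradicts the assumption, so

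$$
e<2H^3q(\lambda+2)^2 .
$$

By (3), $q=O(K\log s)$. If $q>e$, the theorem follows at once. Otherwise $\lambda\le\log e$, and the last display gives $e=O(K\log s\,\log^3M\,\log^2e)$. □

**Corollary 10** *Suppose that a learner revises $E_e$, for all targets within $e$ deletions, with a number of mistakes polynomial in $e$. If its size is polynomial in $e$, then its width is $\Omega(e/\log^6e)$. With no restriction on size, its width is $\Omega(\sqrt e/\log^3e)$.*

**Proof:** The first statement is Theorem 7 with $n=e$. For the second, note that terms with the same projection are equivalent. We may therefore take $s=(2e+1)^K$, and Theorem 7 gives $K^2=\Omega(e/\log^6e)$. □

## 4 Concluding remarks and open problems

We have shown that efficient mistake bounded revision cannot stay within the projective DNFs of any fixed width. Thus the algorithms of [8, 9] had to leave the class, and this would be so even without noise, without additions, and with unlimited computation. For 1-PDNFs revised by deletions, Theorem 4 and Corollary 10 determine the width needed by hypotheses of polynomial size up to a factor of $O(\log^6e)$.

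Several ingredients of the proofs are classical. The adversary of Lemma 2 is Angluin's [1]. The family $\mathcal I(Y)$ is the dyadic decomposition of Calderón and Zygmund [2], and (11) is obtained by the usual greedy argument for set cover. The part specific to projective formulas is the use of Lemma 1. Compatible terms are almost equal, so the literals given up separately in many rows must all be given up by a single term.

Our bounds leave two polynomial or larger gaps. First, for $k\ge2$ the hypotheses of RevList can be evaluated quickly, but written out as DNFs they may be exponentially large in $e$. We do not know whether width polynomial in $e$ and polynomial size can then be achieved together. Second, if size is unrestricted, we have only placed the necessary width between roughly $\sqrt e$ and $e$.

One can also ask what happens when the instances do not depend on the current hypothesis, as in PAC learning. Exhaustive search then finds a consistent $k$-PDNF, so the only obstacle is computational. Theorem 5 shows that this obstacle persists up to logarithmic width. It would be interesting to know whether it, too, persists up to some power of the revision distance.
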